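# Near-Optimal Active Learning under Adaptive Corruption of Examples and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax label complexity of agnostic active learning from a corrupted stream. Our adversary is adaptive and has three powers. It may perturb the label distributions by a total amount $C$, replace $K$ labeled examples after seeing them, and flip $F$ labels after seeing that they were requested. Chen, Du and Jamieson (2021) treated an oblivious adversary with only the first power.

Let $R^*$ be the best risk in the class $\mathcal H$, let $d\approx\log|\mathcal H|$, and let $n$ be the length of the stream. If $C/n$ is bounded away from $1/2$, our algorithm reaches excess risk $\varepsilon+O((R^*C+K+F)/n)$ from essentially as many examples as passive learning needs. It uses
$$O\big(d(R^*/\varepsilon)^2\big)+\tilde O\big(\varphi^*(d+F)(1+R^*/\varepsilon)\big)$$
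labels, where $\varphi^*$ is a refinement of the disagreement coefficient. The disagreement coefficient is absent from the leading term, and $C$ and $K$ cost no labels. The algorithm is not told $C$, $K$, $F$, $R^*$ or $\varphi^*$. Lower bounds show that every term is needed.

## 1 Introduction

A streaming active learner sees examples one at a time and decides on the spot which labels to buy. It saves labels by letting early answers steer later queries. This also makes it a good target for an attacker, since a few wrong answers can steer it away from the region that would expose them.

Chen, Du and Jamieson [7] gave the first general guarantee for this problem. Their algorithm, CALruption, faces an adversary who fixes perturbed label distributions in advance. With $n\gtrsim d/\varepsilon^2$ examples it has excess risk $\varepsilon+O(\bar C/n)$. Here $\bar C$ charges a unit of corruption either $R^*$ or $1$, according to how concentrated the attack is, and can be as large as $C$. Its label bound grows linearly in $\bar C$, and every term of that bound is multiplied by the disagreement coefficient $\theta^*$. They ask whether the unlabeled sample size and the accuracy of passive learning can be attained, and whether adaptive adversaries can be handled.

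**Our contributions:** We answer these questions with an algorithm whose label complexity is also near-optimal.

- We first give lower bounds for each of the three kinds of corruption. In particular, a label flipped after the query can cost $\Omega(\theta^*(1+R^*/\varepsilon))$ further labels (Section 3).
- We then give an algorithm, AnchorCAL, that matches these bounds against all three kinds at once (Section 4). It does not rely on any clean data, labeled or unlabeled.
- The leading term of its label complexity is $O(d(R^*/\varepsilon)^2)$, with no further factor. In the other term, $\theta^*$ is replaced by a coefficient $\varphi^*$ that can be much smaller. Both improvements are new already in the model of [7].

The table omits constant factors. For [7] it shows the label bound derived in their appendix, which is sharper than the one in their theorem.

| | CALruption [7, Theorem 5.1] | AnchorCAL (Theorem 4.1) |
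|---|---|---|
| Adversary | oblivious, $K=F=0$ | adaptive, with budgets $C,K,F$ |
| Examples | $d/\varepsilon^2$ | $dR^*/\varepsilon^2+d\log n/\varepsilon$ |
| Excess risk | $\varepsilon+\bar C/n$ | $\varepsilon+(R^*C+K+F)/n$ |
| Labels, leading term | $\theta^*d(R^*/\varepsilon)^2$ | $d(R^*/\varepsilon)^2$ |
| Labels, other term | $\theta^*(d+\bar C)\log n$ | $\varphi^*(d+F)(1+R^*/\varepsilon)\log^4n$ |

**Related work:** On i.i.d. data, disagreement-based methods have leading term $\theta^*d(R^*/\varepsilon)^2$ [3, 8, 12], while the lower bound is $d(R^*/\varepsilon)^2$ [4, 16]. Zhang and Chaudhuri [24] replaced $\theta^*$ by a coefficient based on abstention, of which our $\varphi^*$ is a variant. Hanneke [13] then removed all such factors from the leading term. His result assumes i.i.d. data, and we claim no improvement on it for clean data. We show, by a different method, that the same leading term survives adaptive corruption.

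For general classes under corruption, we know of no published improvement on [7]. For halfspaces under log-concave distributions, label-efficient learners tolerate malicious and nasty noise when the clean labels are realizable [2, 23]. Flips made after the query correspond to the lies in noisy search [21].

Several of our tools come from earlier work.

- Importance-weighted queries are from [4]. Query rules that control the variance for all hypotheses at once appear in [15, 18].
- Multiplicative weights [20] are used to choose queries in [6, 17]. There the weights track losses. Ours track variances.
- Estimating risks relative to a pivot, with error proportional to the distance from it, is due to Ailon, Begleiter and Ezra [1].
- Avoiding permanent elimination follows [7, 11].
- Our construction of query regions adapts the trade-off between mistakes and abstentions in [22]. The final selection rule is Birgé's [5].

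## 2 Preliminaries

**Uncorrupted model:** The class $\mathcal H$ is a finite set of classifiers $\mathcal X\to\{0,1\}$. The clean distribution has marginal $\nu$ and regression function $\eta_*(x)=\mathbb P(y=1\mid x)$. The clean risk is $R(h)$, a minimizer is $h^*$, and we write $R^*=R(h^*)$ and $\Delta_h=R(h)-R^*$.

**Protocol and adaptive adversary:** The learner is given $\mathcal H$, the horizon $n\ge3$ and a label budget $B$. The adversary knows the distribution, the algorithm and the entire past, including the learner's past coins. Round $t$ proceeds as follows.

1. The adversary chooses $\eta_t:\mathcal X\to[0,1]$, at cost $c_t=\sup_x|\eta_t(x)-\eta_*(x)|$.
2. Nature draws a pair from the distribution $\mathcal D_t$ with marginal $\nu$ and regression function $\eta_t$. The adversary sees it and may *replace* it by any pair. Call the result $(x_t,y_t)$.
3. The learner sees $x_t$, tosses fresh coins, and may request the label.
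4. If it does, the adversary sees the coins and may *flip* the label. The learner receives $\tilde y_t$.

Almost surely $\sum_tc_t\le C$, and there are at most $K$ replacements and $F$ flips. The model of [7] is the case where $K=F=0$ and all $\eta_t$ are fixed in advance. As in [12], label complexity means a budget that suffices for a given accuracy.

**Other notations:** The risk under $\mathcal D_t$ is $R_t$, and its average over an interval $I$ is $\bar R_I$. The numbers of replacements and flips in $I$ are $K_I$ and $F_I$. We put
$$\rho(h,h')=\nu(h\ne h'),\qquad \|h\|=\rho(h,h^*),\qquad \ell_t(h)=\mathbf 1\{h(x_t)\neq y_t\}.$$
For a failure probability $\delta\in(0,1/4]$, let $d=\ln(|\mathcal H|\ln n/\delta)$.

**Disagreement coefficient and its refinement:** Define
$$\theta^*(r_0)=\sup_{r\ge r_0}\frac{\nu\{x:\ h(x)\ne h^*(x)\text{ for some }h\text{ with }\|h\|\le r\}}{r}.$$
The refinement lets each hypothesis disagree with $h^*$ on mass $1/n$ outside the region:
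$$\Phi(r)=\inf\big\{\nu(S):\ \nu(\{h\ne h^*\}\setminus S)\le \tfrac1n\text{ whenever }\|h\|\le r\big\},$$
$$\varphi^*(r_0)=\max\Big\{1,\ \sup_{r\ge r_0}\Phi(r)/r\Big\}.$$
Clearly $\varphi^*\le\max\{1,\theta^*\}$. Since $\Phi$ is nondecreasing, $\varphi^*(r_0/a)\le a\varphi^*(r_0)$ for $a\ge1$.

## 3 Lower Bounds in the Corrupted Setting

We start with the benchmarks. On clean data, order $\log|\mathcal H|\,(R^*/\varepsilon^2+1/\varepsilon)$ examples are needed in the worst case [9, Chapter 14]. For labels, Beygelzimer, Dasgupta and Langford [4, Section 6] prove the following. If $2\varepsilon\le\beta\le1/4$ and $\mathcal H$ has VC dimension $D>1$, then $\Omega(D\beta^2/\varepsilon^2)$ labels are needed to reach excess risk $\varepsilon$ with probability $1/2$ on all distributions with $R^*=\beta$. For $\mathcal H=\{0,1\}^D$, their instances have $D=\log_2|\mathcal H|$ and $\theta^*(\beta+\varepsilon)=O(1)$.

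The next two theorems account for the remaining terms. They hold even if the output may lie outside $\mathcal H$.

**Theorem 3.1 (Accuracy).** *For every learner, even with $B=n$, each of the following holds on some instance with $|\mathcal H|=2$.*

*(a) Let $C<n/2$ and $0<\beta\le\frac12-\frac Cn$. With $R^*=\beta$ and $K=F=0$, the excess risk is at least $4\beta C/(n-2C)$ with probability at least $1/2$.*

*(b) With $C=n/2$ and $R^*=K=F=0$, the excess risk is $1$ with probability at least $1/2$.*

*(c) Let $1\le K+F\le n$. With $R^*=C=0$, the excess risk is at least $(K+F)/(4n)$ with probability at least $3/8$.*

**Theorem 3.2 (Labels).** *Let $k\ge1$ and $F\ge0$ be integers. Let $\beta\in[0,1/4]$, $\varepsilon>0$ and $\theta\ge64$ satisfy $\theta(\beta+\varepsilon)\le1/2$, and put $s=\lfloor\theta(\beta+\varepsilon)/(2\varepsilon)\rfloor$. There is a class of size $s^k$ with the following property. For every $n$ and every learner with*
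$$B\le s\max\{k,F\}/64,$$
*the excess risk exceeds $\varepsilon$ with probability at least $3/4$ on some instance with $R^*=\beta$, $\theta^*(\beta+\varepsilon)\le\theta$, $C=K=0$ and at most $F$ flips.*

**Proof Sketch.** Theorem 3.1 uses two-point arguments in the style of [19]. Theorem 3.2 hides one positive point in each of $k$ star sets, as in lower bounds for clean data [14]. The adversary denies each positive label until its share of the flips runs out. Details are in Appendix B.

Together with [4], this gives the worst-case lower bound
$$\Omega\Big(\log|\mathcal H|\,\frac{(R^*)^2}{\varepsilon^2}+\theta\Big(\frac{\log|\mathcal H|}{\log s}+F\Big)\Big(1+\frac{R^*}{\varepsilon}\Big)\Big).\tag{1}$$

## 4 Main algorithm: AnchorCAL

### 4.1 Algorithm

Fix $\kappa\in(0,1/4]$. The algorithm uses the parameters
$$L=\lceil\log_2n\rceil+1,\qquad T=4\lceil2L/\kappa\rceil,\qquad n_0=\lfloor\kappa n/8\rfloor,\qquad N=\lfloor(n-2n_0)/T\rfloor,$$
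$$m=TN/2,\qquad b=B/(4T^2L^2),\qquad b'=B/30,\qquad \mathcal R=\{2^{-k}:0\le k<L\}.$$
The stream is cut into two warm-up blocks of length $n_0$, followed by epochs $I_1,\dots,I_T$ of length $N$. Leftover rounds are ignored. The *first half* consists of epochs $1,\dots,T/2$, and the *second half* of the remaining epochs. Each half has $m$ rounds. Ties are broken by a fixed rule.

**Algorithm 1 (AnchorCAL).**

1. *Warm-up.* Let $\hat\rho$ be the empirical disagreement distance on the first block, and let $\hat{\mathcal B}(f,r)=\{h\in\mathcal H:\hat\rho(f,h)\le r\}$. On the second block, run Procedure 1 for every $f\in\mathcal H$ and $r\in\mathcal R$ to get regions $S_{f,r}$. Write $S(f,h)=S_{f,r}$ for the least $r\in\mathcal R$ with $r\ge\hat\rho(f,h)$.

2. *Anchors.* Choose any $f_1\in\mathcal H$. In epoch $j=1,\dots,T$, do the following.
   - Let $n_t(i,r)$ count the rounds of this epoch, up to and including $t$, whose example lies in $S_{f_i,r}$. Draw $Q_t\sim\mathrm{Ber}(q_t)$ and request the label if $Q_t=1$, where
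   $$q_t=\min\Big\{1,\sum_{i\le j,\ r\in\mathcal R:\ x_t\in S_{f_i,r}}\frac b{n_t(i,r)}\Big\}.$$
   - At the end of the epoch, for all $i\le j$ and $h\in\mathcal H$, set
   $$D_{ij}(h)=\frac1N\sum_{t\in I_j:\ x_t\in S(f_i,h)}\frac{Q_t}{q_t}\big(\mathbf 1\{h(x_t)\ne\tilde y_t\}-\mathbf 1\{f_i(x_t)\ne\tilde y_t\}\big).$$
   - If $j<T$, let $\hat h_i$ minimize $D_{ij}$. Set $f_{j+1}=\hat h_i$ for the index $i\le j$ that minimizes $\hat\rho(\hat h_i,f_i)$.

   For $J\ge i$, say that *anchor $i$ rejects $h$ at time $J$* if
   $$\frac1T\sum_{j=i}^JD_{ij}(h)>\frac\kappa8\hat\rho(f_i,h).$$

3. *Refinement.* After the first half, for each $i\le T/4$, let $r_i$ be the least radius in $\mathcal R$ such that anchor $i$ rejects every $h\notin\hat{\mathcal B}(f_i,r_i)$ at time $T/2$. Take the $i$ with least $r_i$. During the second half, alongside Step 2, run Procedure 2 with $(g,r)=(f_i,r_i)$. Call its output $f_{T+1}$.

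4. *Selection.* For $i<i'\le T+1$, say that $i$ *beats* $i'$ if anchor $i$ rejects $f_{i'}$ at time $T$. Otherwise $i'$ beats $i$. Let $\sigma(i)=\max\{\hat\rho(f_i,f_{i'}):i'\text{ beats }i\}$, with $\max\emptyset=0$. Output $h_{\rm out}=f_i$ for an index $i$ minimizing $\sigma$.

**Procedure 1 (Query region for $f,r$).** Start with $k=1$ and weights $w(h)=1$ on $\hat{\mathcal B}(f,r)$. In each round $t$ of the second warm-up block:

- Let $\pi_t(x)$ be the fraction of the weight on hypotheses with $h(x)\ne f(x)$. Let $Z_t=\{x:k\pi_t(x)\ge1\}$.
- If $x_t\notin Z_t$, double $w(h)$ for every $h$ with $h(x_t)\ne f(x_t)$.
- Add $\min\{1,k\pi_t(x_t)\}$ to $k$.

Return the set $S_{f,r}$ of points that lie in at least half of the sets $Z_t$.

**Procedure 2 (Variance balancing around $g,r$).** Let $V=\hat{\mathcal B}(g,r)$ and $S=S_{g,r}$. Let $n_S$ be the number of first-half rounds with $x_t\in S$. Set
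$$\lambda=\min\Big\{1,\frac{b'}{n_S+mr}\Big\},\qquad\Lambda=\frac{b'}{mr},\qquad w(h)=1\quad(h\in V).$$
In each second-half round $t$, let $v_t(x)$ be the fraction of the weight on hypotheses with $h(x)\ne g(x)$. Let $p_t(x)=\min\{1,\lambda+\Lambda v_t(x)\}$, and abbreviate $v_t=v_t(x_t)$ and $p_t=p_t(x_t)$. If $x_t\in S$:

- Draw $P_t\sim\mathrm{Ber}(p_t)$ and request the label if $P_t=1$.
- Put $a_t(h)=\mathbf 1\{h(x_t)\ne g(x_t)\}$ and $\tilde z_t=\mathbf 1\{\tilde y_t\ne g(x_t)\}$.
- Multiply each $w(h)$ by $1+\lambda^2a_t(h)P_t\tilde z_t/p_t^2$.

Return the $h\in V$ that minimizes
$$H(h)=\frac1m\sum_{t:\,x_t\in S}a_t(h)\Big(1-\frac{2P_t\tilde z_t}{p_t}\Big).$$

Step 2 and Procedure 2 may each request at most $B/2$ labels. If one of them runs out, it keeps tossing coins and uses the value $0$ in place of any further label. The budget is therefore never exceeded.

Step 2 never discards an anchor. A corrupted epoch may add a useless one, but it cannot undo earlier progress. This locates $h^*$ up to distance $O(R^*+\varepsilon)$.

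The saving in the leading term comes from Procedure 2. Only the mistakes of $g$ need to be estimated, and they are rare. The logarithm of $w(h)$ tracks the variance accumulated by $H(h)$, so queries move toward the hypotheses that are estimated worst. Apart from flips, the estimates are unbiased whatever the weights are. A flip changes that round's weight update by a factor of at most two.

**Theorem 4.1 (AnchorCAL).** *For every $\kappa\in(0,1/4]$ there is a constant $A_\kappa$ with the following property. Suppose that $C\le(\frac12-\kappa)n$, and that $\varepsilon\in(0,1]$ satisfies*
$$n\ge A_\kappa d\Big(\frac{R^*}{\varepsilon^2}+\frac{\ln n}\varepsilon\Big),$$
$$B\ge A_\kappa\Big[d\,\frac{(R^*)^2}{\varepsilon^2}+\varphi^*(R^*+\varepsilon)\,(d+F)\Big(1+\frac{R^*}\varepsilon\Big)\ln^4n\Big].$$
*Then AnchorCAL requests at most $B$ labels and, with probability at least $1-\delta$, returns $h_{\rm out}\in\mathcal H$ with*
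$$R(h_{\rm out})-R^*\le\varepsilon+A_\kappa\frac{R^*C+K+F}n.$$

The algorithm's only inputs are $\mathcal H$, $n$, $B$ and $\kappa$. The theorem therefore applies to the smallest $\varepsilon$ that these resources allow.

**Corollary 4.1 (Halfspaces).** *Let $\nu$ be the standard Gaussian on $\mathbb R^p$. Let $\mathcal H$ consist of homogeneous halfspaces whose normals form a $1/n$-net of the sphere, of size at most $(3n)^p$. Then, for any $\eta_*$, the condition on $B$ in Theorem 4.1 is met by*
$$B=\tilde O\big(p(1+R^*/\varepsilon)^2+F(1+R^*/\varepsilon)\big).$$

For halfspaces, $\theta^*$ is of order $\sqrt p$ at small radii [12]. The bound of [7] then has the terms $p^{3/2}(R^*/\varepsilon)^2$ and $\sqrt p\,\bar C$.

**Comparison with the lower bounds:** Fix $\kappa$ and $\delta$. The three corruption terms in the risk match Theorem 3.1 up to constants. The leading label term matches (1) up to a constant, apart from the additive $\log\log n$ in $d$. The other label term matches (1) up to logarithmic factors. The number of examples is optimal except for a logarithm in its lower-order term.

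**When is AnchorCAL worse than CALruption?** Take $K=F=0$. If $R^*/\varepsilon\gtrsim\log^4n$, our label bound is at most a constant times the bound for [7] in the table. Otherwise, when corruption is light and $\varphi^*\approx\theta^*$, ours can be larger by a factor of at most $O(\log^4n)$. AnchorCAL also takes a label budget as input, whereas CALruption decides for itself how many labels to request. Finally, we need $C/n$ below $1/2$, which Theorem 3.1(b) shows to be unavoidable.

### 4.2 Proof sketch for Theorem 4.1

The full proof is in Appendix C. We first enlarge $\varepsilon$ so that $R^*C+K+F\le\varepsilon n$.

**Localization.** The region $S_{f,r}$ has mass $O(\varphi^*(r+\|f\|+R^*+\varepsilon))$ and misses only $O(\varepsilon)$ of any relevant disagreement (Lemma C.1). As a result, $D_{ij}(h)$ is accurate up to a small multiple of the distances involved (Lemma C.2). Each moderately corrupted epoch then halves the distance from $h^*$ to the nearest anchor. A good anchor appears early enough that the rest of the stream is still less than half corrupted (Lemma C.3).

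**Label complexity.** In Procedure 2, the weighted average of the variance added in a round is at most $v_t/p_t\le1+1/\Lambda$. It is zero unless $g$ errs. Multiplicative weights turn this bound on the average into a bound for every hypothesis. The mass of $S$ enters only through the floor $\lambda$, which gives the lower-order term (Lemma C.5).

**Correctness.** The output is always within $O(R^*+\varepsilon)$ of the good anchor. This suffices when $C/n$ exceeds a small constant, since then $R^*=O(\varepsilon)$. Otherwise $f_{T+1}$ is $O(\varepsilon)$-optimal, and only anchors within $O(\varepsilon)$ of it can reject it (Lemma C.4).

## 5 Conclusion and future works

The cost of corruption depends on when the adversary moves. A move before the draw costs $R^*/n$ in accuracy. A move after the draw costs $1/n$. Only a move after the query costs labels.

Three questions remain. Our running time is polynomial in $|\mathcal H|$, and an oracle-efficient version would be valuable. The factor $\log^4n$ is unlikely to be tight. Finally, our analysis does not cover an adversary who sees Nature's future draws.

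## A Lemmas on corruption and concentration

**Lemma A.1.** *For all $h,h'\in\mathcal H$ and all $t$:*

*(i) $|R_t(h)-R_t(h')|\le\rho(h,h')$.*

*(ii) $|R_t(h)-R_t(h')-R(h)+R(h')|\le2c_t\rho(h,h')$.*

*(iii) $\Delta_h\le\|h\|\le\Delta_h+2R^*$.*

*(iv) $R_t(h)-R_t(h^*)\ge(1-2c_t)\|h\|-2R^*$.*

*Proof.* We have $R_t(h)-R_t(h')=\mathbb E_\nu[(h-h')(1-2\eta_t)]$, and likewise for $R$ and $\eta_*$. This gives (i), (ii) and the first inequality in (iii). Wherever $h\neq h^*$ one of the two errs, so $\|h\|\le R(h)+R^*$. Part (iv) follows from (ii) and (iii). ∎

Part (ii) is also Lemma A.2 of [7]. The next lemma is a form of Freedman's inequality [10]. In it, $\mathbb E_t$ denotes conditional expectation given the past, and sums have at most $n$ terms.

**Lemma A.2.** *Let $u\ge1$.*

*(a) Let $X_t\in[0,1]$ be adapted, and let $\Sigma=\sum\mathbb E_tX_t$. With probability at least $1-2e^{-u}$, we have $|\sum X_t-\Sigma|\le\Sigma/2+2u$.*

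*(b) Let $X_t$ be martingale differences with $|X_t|\le U_t\le2n$, where $U_t$ is predictable. Put $U=\max\{1,\max_tU_t\}$ and $W=\sum\mathbb E_tX_t^2$. With probability at least $1-(4L+2)e^{-u}$, we have $|\sum X_t|\le3\sqrt{uW}+2uU$.*

*Proof.* Consider martingale differences with $|X_t|\le1/\alpha$. Since $e^x\le1+x+x^2$ for $x\le1$, the processes $\exp(\pm\alpha\sum X_t-\alpha^2\sum\mathbb E_tX_t^2)$ are supermartingales. So, with probability at least $1-2e^{-u}$,
$$\Big|\sum X_t\Big|\le\alpha\sum\mathbb E_tX_t^2+u/\alpha.$$
For (a), center the variables and take $\alpha=1/2$.

For (b), apply the bound to $X_t\mathbf 1\{\alpha U_t\le1\}$ for each $\alpha\in\{1,\frac12,\dots,2^{-2L}\}$. Let $\alpha_0=\min\{1/U,\sqrt{u/W}\}$, which is at least $1/(2n^2)$. Some grid value lies in $(\alpha_0/2,\alpha_0]$. For that value no term is truncated, and the claim follows. ∎

## B Analysis for the lower bounds

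**Proof of Theorem 3.1.** Use two points $x$ and $x_0$. The label of $x_0$ is $0$, and both hypotheses predict $0$ there. They differ at $x$.

For (a), let $c=C/n$, $\nu(x)=\beta/(\frac12-c)$ and $\eta_*(x)=\frac12\pm c$. The adversary sets $\eta_t(x)=\frac12$ in every round, so the two cases cannot be distinguished. A wrong prediction at $x$ costs $2c\nu(x)=4\beta C/(n-2C)$. For (b), do the same with $c=\frac12$ and $\nu(x)=1$.

For (c), let $\nu(x)=(K+F)/(4n)$, with a deterministic label at $x$. If that label is $1$, the adversary turns it into $0$, first by replacements and then by flips, for as long as its budgets last. By Markov's inequality, $x$ occurs at most $K+F$ times with probability at least $3/4$. On this event the two cases give the same transcript. Hence their failure probabilities sum to at least $3/4$. ∎

**Proof of Theorem 3.2.** Take $k$ groups of $s\ge32$ points, each point of mass $2\varepsilon/k$. A hypothesis labels exactly one point of each group with $1$ and everything else with $0$. Add a point of mass $2\beta$ whose label is a fair coin, and put the remaining mass on a point with label $0$.

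Draw $h^*$ uniformly and let it label the groups. Then $h^*$ is Bayes optimal and $R^*=\beta$. Hypotheses disagree only on the groups, whose total mass is $2s\varepsilon\le\theta(\beta+\varepsilon)$. Hence $\theta^*(\beta+\varepsilon)\le\theta$.

Let $\tau=\lfloor F/k\rfloor+1$. The adversary flips the first $\tau-1$ requested labels of each positive point in the groups. Call a point *opened* once it has been queried $\tau$ times. Unopened points in the groups always return $0$. So, given the transcript, a positive point that has not been opened is uniform on the unopened points of its group.

Since $k\tau\ge\max\{k,F\}$, at most $B/\tau\le ks/64$ points are opened. We count the groups that the output can label entirely correctly.

- At most $k/32$ groups have more than $s/2$ opened points.
- While a group has at most $s/2$ opened points, a new opening finds its positive point with probability at most $2/s$. The expected number of such finds is at most $k/32$.
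- In every other group, the positive point is uniform on at least $16$ points. The output is correct on the whole group with probability at most $1/16$.

The expected number of correct groups is therefore at most $k/8$. With probability at least $3/4$, more than $k/2$ groups contain an error, and the excess risk exceeds $\varepsilon$. The same holds for some fixed $h^*$. ∎

## C Analysis for Algorithm 1

### C.1 Notations

Write $\bar r=R^*+\varepsilon$, $\varphi=\varphi^*(\bar r)$ and $\zeta=\kappa/200$. Until the last step of the proof, assume $\varepsilon\le1$, $C\le(\frac12-\kappa)n$, and
$$n\ge Ad\Big(\frac{\bar r}{\varepsilon^2}+\frac L\varepsilon\Big),\qquad B\ge A\Big(\frac{d\bar r^2}{\varepsilon^2}+\varphi(d+F)\frac{\bar r}\varepsilon L^4\Big),\qquad R^*C+K+F\le\varepsilon n.\tag{2}$$
We will show that $\Delta_{h_{\rm out}}\lesssim\varepsilon$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$, and not on $A$. The constant $A$ is chosen large in terms of them.

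For large $A$, (2) gives
$$TN\ge(1-\tfrac\kappa2)n,\qquad n_0\gtrsim n,\qquad \frac dN\lesssim\varepsilon,\qquad b,b'\ge1,\qquad\frac{d+F}b\lesssim\frac{\varepsilon}{A\varphi\bar r}.\tag{3}$$
For epoch $j$, write $\bar R_j=\bar R_{I_j}$ and define
$$s_j=\varepsilon+\frac{K_{I_j}+F_{I_j}}N,\qquad\gamma_j=\frac1N\sum_{t\in I_j}(1-2c_t),\qquad M(i,J)=\frac1T\sum_{j=i}^J\gamma_j.$$
Then $\gamma_j\le1$. By (2), (3) and Lemma A.1(iv),
$$\sum_js_j\le3T\varepsilon,\qquad M(1,T)\ge\kappa,\qquad\bar R_j(h)-\bar R_j(h^*)\ge\gamma_j\|h\|-2R^*.\tag{4}$$

### C.2 High probability events

We apply Lemma A.2 in two ways. For Nature's draws, the past includes $\eta_t$. For the learner's coins, the past includes $(x_t,y_t)$.

Each application below is indexed by at most two hypotheses, a radius, an anchor index and an interval. The interval is a warm-up block, an epoch or a half. Statements about regions are applied to all pairs $(f,r)$. This makes $O(|\mathcal H|^2LT^2)$ applications. With $u=O(d)$ they all hold with probability at least $1-\delta$, and we work on this event.

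Suppose $\psi_t:\mathcal X\times\{0,1\}\to[0,1]$ is determined before Nature's draw in round $t$. Let $\Sigma=\sum_{t\in I}\mathbb E_{\mathcal D_t}\psi_t$. Applying Lemma A.2(a) to Nature's draws and then accounting for replacements gives
$$\Big|\sum_{t\in I}\psi_t(x_t,y_t)-\Sigma\Big|\le\frac\Sigma2+K_I+O(d).\tag{5}$$
In particular, for all pairs of hypotheses,
$$\tfrac12\rho-O(\varepsilon)\le\hat\rho\le\tfrac32\rho+O(\varepsilon).\tag{6}$$

Step 2 never runs out of labels. Each triple $(j,i,r)$ contributes a harmonic sum of at most $bL$ to $\sum q_t$, so $\sum q_t\le T^2L^2b=B/4$. By Lemma A.2(a), $\sum Q_t\le3B/8+O(d)\le B/2$.

### C.3 Query regions

**Lemma C.1.** *For all $f\in\mathcal H$, $r\in\mathcal R$ and $h\in\hat{\mathcal B}(f,r)$,*
$$\nu(\{h\ne f\}\setminus S_{f,r})\lesssim\varepsilon,\qquad\nu(S_{f,r})\lesssim\varphi\,(r+\|f\|+\bar r).$$

*Proof.* Let $k_t$ be the counter at the start of round $t$, and let $k_{\rm end}\le n$ be its final value. If $x_t\notin Z_t$, the counter and the total weight are both multiplied by $1+\pi_t(x_t)$. Otherwise only the counter grows. So the total weight never exceeds $|\mathcal H|n$.

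It follows that at most $\log_2(|\mathcal H|n)\lesssim\varepsilon n$ rounds have both $h(x_t)\ne f(x_t)$ and $x_t\notin Z_t$. A point outside $S_{f,r}$ lies outside at least half of the $Z_t$. By (5),
$$\nu(\{h\ne f\}\setminus S_{f,r})\le\frac2{n_0}\sum_t\nu(\{h\ne f\}\setminus Z_t)\lesssim\varepsilon.$$

For the second claim, (6) gives a radius $r'$ with $\bar r\le r'\lesssim r+\|f\|+\bar r$ such that $\|h'\|\le r'$ for all $h'\in\hat{\mathcal B}(f,r)$. Choose a set $S^*$ that is feasible in the definition of $\Phi(r')$ and has $\nu(S^*)\le2\varphi r'$. Every such $h'$ satisfies $\nu(\{h'\ne f\}\setminus S^*)\le2/n$. Therefore
$$\mathbb E_\nu\min\{1,k_t\pi_t\}\le2\varphi r'+2k_t/n.$$
By (5),
$$k_{\rm end}\le3n_0\varphi r'+\frac{3n_0}nk_{\rm end}+O(\varepsilon n).$$
Since $3n_0/n\le1/2$, we get $k_{\rm end}\lesssim n\varphi r'$. At most $k_{\rm end}$ rounds have $x_t\in Z_t$. Using (5) once more, $\nu(S_{f,r})\le\frac2{n_0}\sum_t\nu(Z_t)\lesssim\varphi r'$. ∎

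Let $I$ be an epoch or the second half, and let $h\in\hat{\mathcal B}(f,r)$. Then
$$\Big|\frac1{|I|}\sum_{t\in I:\,x_t\in S_{f,r}}\big(\ell_t(h)-\ell_t(f)\big)-\big(\bar R_I(h)-\bar R_I(f)\big)\Big|\lesssim\sqrt{\frac{d\rho(h,f)}{|I|}}+\varepsilon+\frac{K_I}{|I|}.\tag{7}$$
To see this, apply Lemma A.2(b) to Nature's draws, where each term has conditional variance at most $\rho(h,f)$. Replacements change the sum by at most $2K_I$. By Lemma C.1, restricting to $S_{f,r}$ changes each conditional mean by $O(\varepsilon)$.

### C.4 Estimation accuracy

**Lemma C.2.** *For all $i\le j\le T$ and $h\in\mathcal H$,*
$$\big|D_{ij}(h)-\bar R_j(h)+\bar R_j(f_i)\big|\le\zeta\rho(h,f_i)+\zeta\frac\varepsilon{\bar r}\|f_i\|+O(s_j).$$

*Proof.* Write $f=f_i$, $\rho=\rho(h,f)$ and $S=S(f,h)$. These are determined before epoch $j$ starts. By (6), the radius defining $S$ is $O(\rho+\varepsilon)$. Let $k$ be the number of rounds in $I_j$ with $x_t\in S$. Lemma C.1 and (5) give
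$$k/N\lesssim\varphi(\rho+\|f\|+\bar r)+s_j.$$
In these rounds $1/q_t\le U:=1+k/b$. By (3),
$$E:=\frac{(d+F_{I_j})U}N\lesssim s_j+\frac1A\Big(\rho+\frac\varepsilon{\bar r}\|f\|\Big).\tag{8}$$

There are three sources of error.

- Replacing $\tilde y_t$ by $y_t$ changes $D_{ij}(h)$ by at most $2F_{I_j}U/N\le2E$.
- The terms $(Q_t/q_t-1)(\ell_t(h)-\ell_t(f))$, taken when $x_t\in S$, are martingale differences bounded by $1/q_t$. Their conditional variances sum to at most $U\sum_{t\in I_j}\mathbf 1\{h(x_t)\ne f(x_t)\}$, which is $O(UN(\rho+s_j))$ by (5). By Lemma A.2(b), replacing $Q_t/q_t$ by $1$ costs $O(\sqrt{E(\rho+s_j)}+E)$.
- By (7), passing to $\bar R_j$ costs $O(\sqrt{E\rho}+s_j)$.

By the AM–GM inequality, the total is at most $\frac\zeta2\rho+O(E+s_j)$. Substitute (8) and take $A$ large. ∎

### C.5 Auxiliary lemmas

**Lemma C.3 (An early good anchor).** *There is an index $i^*\le T$ with $\|f_{i^*}\|\lesssim\bar r$ such that $M(i,T)\ge\kappa/2$ for all $i\le i^*$. If $C\le\zeta n$, then also $i^*\le T/4$ and $M(i^*,T/2)\ge\kappa/2$.*

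*Proof.* Call epoch $j$ *good* if $\gamma_j\ge\kappa/4$ and $s_j\le24\varepsilon/\kappa$. By (4), at most $\kappa T/8$ epochs violate the second condition. Let $e_j=\min_{i\le j}\|f_i\|$, which is nonincreasing in $j$.

Let $j<T$ be good and let $i\le j$. Since $D_{ij}(\hat h_i)\le D_{ij}(h^*)$, Lemma C.2 and (4) give
$$\frac\kappa4\|\hat h_i\|-2R^*\le\bar R_j(\hat h_i)-\bar R_j(h^*)\le\zeta\|\hat h_i\|+4\zeta\|f_i\|+O(\varepsilon).$$
Hence $\|\hat h_i\|\le0.1\|f_i\|+O(\bar r)$. By (6) and the triangle inequality,
$$0.45\|f_i\|-O(\bar r)\le\hat\rho(\hat h_i,f_i)\le1.65\|f_i\|+O(\bar r).$$
The selected index therefore has $\|f_i\|\le4e_j+O(\bar r)$, and so $e_{j+1}\le e_j/2+O(\bar r)$.

If the first $J$ epochs contain at most $L$ good ones, then
$$\sum_{j\le J}\gamma_j\le L+\frac{\kappa T}8+\frac{\kappa T}4\le\frac{\kappa T}2.\tag{9}$$
Since $M(1,T)\ge\kappa$, there are more than $L$ good epochs. Let $j^*<T$ be the $L$-th. Then $e_{j^*+1}\le2^{-L}+O(\bar r)\lesssim\bar r$. Let $i^*\le j^*+1$ attain this minimum. For $i\le i^*$, inequality (9) with $J=i-1$ gives $M(i,T)\ge\kappa/2$.

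Now suppose $C\le\zeta n$, so that $C\le2\zeta TN$. An epoch with $\gamma_j<\kappa/4$ has $\sum_{t\in I_j}c_t>N/4$. There are at most $8\zeta T\le\kappa T/8$ such epochs. Thus $i^*\le L+\kappa T/4+1\le T/4$, and $M(i^*,T/2)\ge\frac14-4\zeta\ge\kappa/2$. ∎

**Lemma C.4 (Rejection tests).** *Let $i\le J\le T$ and $h\in\mathcal H$, and consider rejection at time $J$.*

*(a) If $M(i,J)\ge\kappa/2$ and anchor $i$ does not reject $h$, then $\|h\|\lesssim\|f_i\|+\bar r$.*

*(b) If $M(i,J)\ge\kappa/2$ and anchor $i$ rejects $h$, then $\|f_i\|\lesssim\|h\|+\bar r$.*

*(c) If $C\le\zeta n$ and anchor $i$ rejects $h$, then $\rho(h,f_i)\lesssim\Delta_h+\varepsilon$.*

*Proof.* Put
$$\rho=\rho(h,f_i),\qquad G=\frac1T\sum_{j=i}^JD_{ij}(h),\qquad\Gamma=\frac1T\sum_{j=i}^J\big(\bar R_j(h)-\bar R_j(f_i)\big).$$
By Lemma C.2 and (4),
$$|G-\Gamma|\le\zeta\rho+\zeta\frac\varepsilon{\bar r}\|f_i\|+O(\varepsilon).\tag{10}$$

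(a) By (4) and Lemma A.1(i), $\Gamma\ge\frac\kappa2\|h\|-2R^*-\|f_i\|$. Non-rejection, (6) and (10) give $\Gamma\le(\frac{3\kappa}{16}+\zeta)\|h\|+O(\|f_i\|+\varepsilon)$. The claim follows because $\frac{3\kappa}{16}+\zeta<\frac\kappa4$.

(b) In the same way, $\Gamma\le\|h\|-\frac\kappa2\|f_i\|+2R^*$. Rejection implies $G>0$, so $\Gamma\ge-\zeta\|h\|-2\zeta\|f_i\|-O(\varepsilon)$. The claim follows because $2\zeta<\frac\kappa4$.

(c) By Lemma A.1(ii), $\Gamma\le\Delta_h+4\zeta\rho$. Also $\|f_i\|\le\rho+\Delta_h+2R^*$, so $\frac\varepsilon{\bar r}\|f_i\|\le\rho+\Delta_h+2\varepsilon$. Rejection, (6) and (10) give
$$\frac\kappa{16}\rho-O(\varepsilon)\le G\le6\zeta\rho+2\Delta_h+O(\varepsilon).$$
The claim follows because $6\zeta<\kappa/32$. ∎

### C.6 Variance balancing

**Lemma C.5.** *If $C\le\zeta n$, then $\Delta_{f_{T+1}}\lesssim\varepsilon$.*

*Proof.* Let $g,r,V,S$ be as in Procedure 2.

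*Step 1: the ball.* Lemmas C.3 and C.4(a), with (6), give $r\le r_{i^*}\lesssim\bar r$. If the selected anchor rejects $h^*$ at time $T/2$, then $\|g\|\lesssim\varepsilon$ by Lemma C.4(c). Otherwise $h^*\in V$. In both cases $V$ contains some $h^\circ$ with $\|h^\circ\|\lesssim\varepsilon$.

By (6), every $h\in V$ has $\rho(h,g)\le2r+O(\varepsilon)$, and hence $\|h\|\lesssim r+\varepsilon$. In particular $\|g\|\lesssim\bar r$ and $R(g)\lesssim\bar r$.

Let $A_1$ be a large constant depending only on $\kappa$. If $r\le A_1\varepsilon$, every member of $V$ is $O(\varepsilon)$-optimal and we are done. So assume $r>A_1\varepsilon$. Then $\rho(h,g)\le3r$ on $V$, and therefore $\mathbb E_\nu v_t(x)\le3r$ whatever the weights are. Below, sums run over second-half rounds with $x_t\in S$.

*Step 2: the budget.* By (5) on the first half, $m\nu(S)\le2n_S+O(\varepsilon m)$. By (5) on the second half, the number of rounds with $x_t\in S$ is at most $3n_S+O(\varepsilon m)\le3(n_S+mr)$. Likewise $\sum v_t\le4.5mr+O(\varepsilon m)\le5mr$.

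Hence $\sum p_t\le8b'$, and Lemma A.2(a) gives $\sum P_t\le12b'+O(d)\le B/2$. So Procedure 2 never runs out of labels.

Lemma C.1 and (5) also give $n_S+mr\lesssim m\varphi\bar r$. Together with (2), this yields
$$\frac{d+F}\lambda\lesssim\varepsilon m,\qquad d\bar r\Big(1+\frac1\Lambda\Big)\lesssim\varepsilon^2m,\qquad Cr\lesssim\varepsilon m.\tag{11}$$

*Step 3: the average variance.* Let $z_t=\mathbf 1\{y_t\ne g(x_t)\}$ and $Y=\sum z_tv_t/p_t$. Consider
$$\psi_t(x,y)=\mathbf 1\{x\in S,\ y\ne g(x)\}\,\frac{v_t(x)}{p_t(x)}.$$
The ratio $v_t(x)/p_t(x)$ is at most $1+1/\Lambda$ and at most $v_t(x)/\lambda$. Using the first bound for the clean labels and the second for their perturbation gives
$$\mathbb E_{\mathcal D_t}\psi_t\le(1+1/\Lambda)R(g)+3c_tr/\lambda.$$
Apply (5) to $\psi_t/(1+1/\Lambda)$, and note that $K+d\lesssim m\bar r$. This gives $Y\lesssim(1+1/\Lambda)m\bar r+Cr/\lambda$. By (11),
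$$dY\lesssim\varepsilon^2m^2.\tag{12}$$

*Step 4: the variance of each hypothesis.* Put
$$W(h)=\sum\frac{a_t(h)z_t}{p_t},\qquad\xi_t=\frac{\lambda^2P_tz_t}{p_t^2},\qquad\tilde\xi_t=\frac{\lambda^2P_t\tilde z_t}{p_t^2}.$$
Both $\xi_t$ and $\tilde\xi_t$ lie in $[0,1]$, and they differ in at most $F$ rounds. Round $t$ multiplies $w(h)$ by $1+a_t(h)\tilde\xi_t$ and the total weight by $1+v_t\tilde\xi_t$. A single weight is at most the total, and $x\ln2\le\ln(1+x)\le x$ on $[0,1]$. So, for every $h\in V$,
$$\ln2\sum a_t(h)\tilde\xi_t\le\ln|V|+\sum v_t\tilde\xi_t.$$
Consequently $\sum a_t(h)\xi_t\lesssim d+F+\sum v_t\xi_t$. With respect to the coins, the conditional means in these two sums add up to $\lambda^2W(h)$ and $\lambda^2Y$. Applying Lemma A.2(a) to both gives
$$W(h)\lesssim Y+\frac{d+F}{\lambda^2}\qquad\text{for all }h\in V.\tag{13}$$

*Step 5: uniform accuracy.* We have $\ell_t(h)-\ell_t(g)=a_t(h)(1-2z_t)$. The martingale differences $a_t(h)z_t(P_t/p_t-1)$ are bounded by $1/\lambda\le n$, and their conditional variances sum to at most $W(h)$. Flips change $mH(h)$ by at most $2F/\lambda$. By Lemma A.2(b) and (11)–(13),
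$$\Big|mH(h)-\sum\big(\ell_t(h)-\ell_t(g)\big)\Big|\lesssim\sqrt{dW(h)}+\frac{d+F}\lambda\lesssim\sqrt{dY}+\frac{d+F}\lambda\lesssim\varepsilon m.$$
Now use (7) and Lemma A.1(ii), followed by (2) and (11). For all $h\in V$,
$$|H(h)-R(h)+R(g)|\lesssim\varepsilon+\sqrt{\frac{dr}m}+\frac{Cr}m\lesssim\varepsilon.$$
Since $H(f_{T+1})\le H(h^\circ)$, we conclude that $\Delta_{f_{T+1}}\le\Delta_{h^\circ}+O(\varepsilon)\lesssim\varepsilon$. ∎

### C.7 Main proof for Theorem 4.1

Let $o$ be the index selected in Step 4 of Algorithm 1. For any other index $i$, one of $o$ and $i$ beats the other. Since $\sigma(o)\le\sigma(i)$, it follows that
$$\hat\rho(h_{\rm out},f_i)\le\sigma(i)\qquad\text{for every }i\le T+1.\tag{14}$$

**Case $C>\zeta n$.** By (2), $R^*\le\varepsilon/\zeta$, so $\bar r\lesssim\varepsilon$. Suppose that $i$ beats $i^*$.

- If $i>i^*$, then anchor $i^*$ does not reject $f_i$ at time $T$. Lemmas C.3 and C.4(a) give $\|f_i\|\lesssim\bar r$.
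- If $i<i^*$, then anchor $i$ rejects $f_{i^*}$ at time $T$. Lemmas C.3 and C.4(b) give $\|f_i\|\lesssim\bar r$.

By (6), $\sigma(i^*)\lesssim\bar r$. Then (14) and (6) give $\Delta_{h_{\rm out}}\le\|h_{\rm out}\|\lesssim\bar r\lesssim\varepsilon$.

**Case $C\le\zeta n$.** An index beats $T+1$ only if its anchor rejects $f_{T+1}$. Lemmas C.5 and C.4(c), with (6), give $\sigma(T+1)\lesssim\varepsilon$. By (14) and (6),
$$\Delta_{h_{\rm out}}\le\Delta_{f_{T+1}}+\rho(h_{\rm out},f_{T+1})\lesssim\varepsilon.$$

We have shown that (2) implies $\Delta_{h_{\rm out}}\le A_0\varepsilon$ with probability at least $1-\delta$, for some $A_0\ge1$ depending only on $\kappa$.

Finally, let $\varepsilon$ be as in the theorem, and put
$$\varepsilon'=\max\Big\{\frac\varepsilon{A_0},\ \frac{R^*C+K+F}n\Big\}.$$
If $\varepsilon'>1$, the conclusion is trivial. Otherwise, note that $\varphi^*(R^*+\varepsilon')\le A_0\varphi^*(R^*+\varepsilon)$. So for large enough $A_\kappa$, the hypotheses of the theorem imply (2) for $\varepsilon'$. The algorithm does not depend on $\varepsilon$, and therefore
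$$\Delta_{h_{\rm out}}\le A_0\varepsilon'\le\varepsilon+A_0\frac{R^*C+K+F}n.\qquad∎$$

### C.8 Proof of Corollary 4.1

Here $d=O(p\log n+\log(1/\delta))$, so it suffices to show that $\varphi^*=O(\sqrt{\log n})$. For $r>1/4$ we have $\Phi(r)/r\le4$.

Let $r\le1/4$, and let $w^*$ be the unit normal of $h^*$. If $\|h\|\le r$, the normal of $h$ is $w^*\cos\alpha+e\sin\alpha$ for some unit vector $e\perp w^*$ and some $\alpha\le\pi r$. Wherever $h(x)\ne h^*(x)$,
$$|\langle w^*,x\rangle|\le\tan\alpha\,|\langle e,x\rangle|\le4r|\langle e,x\rangle|.$$
The event $|\langle e,x\rangle|>\sqrt{2\ln(2n)}$ has probability at most $1/n$. Hence the band $\{x:|\langle w^*,x\rangle|\le4r\sqrt{2\ln(2n)}\}$ is feasible for $\Phi(r)$. Its mass is $O(r\sqrt{\log n})$. ∎
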